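\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\nulloneside}{\mathcal{H}_{\delta\le\delta_0}}
\DeclareMathOperator{\ex}{\mathbf E}

\title{One-Sided Test Supermartingales:\\ A Proof by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"unwald and Koolen showed that a likelihood ratio process is a test
supermartingale for a whole one-sided null if, at each sample size, the model
has a sufficient statistic with monotone likelihood ratios. The sequential
t-test is the leading example. We give a short, self-contained proof of their
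theorem. Given the past, the likelihood ratios of the alternative and of the
true distribution move in opposite directions, so a single number $s$ always
lies between them. The expected one-step growth factor is then at most
$2s-s^2\le 1$. This bound requires neither stochastic dominance nor the
conditional distribution of the sufficient statistic.
\end{abstract}

\section{The Problem}

We work in the setting of \citet{GK26}. Observations $U_1,U_2,\ldots$ follow a
distribution from a family $\{P_\gamma:\gamma\in\Delta\}$ indexed by an
interval $\Delta\subseteq\reals$, and the information available at time $n$ is
$U^n=(U_1,\ldots,U_n)$. Given any past $u^{n-1}$, the distributions of $U_n$
under the various $P_\gamma$ are mutually absolutely continuous, and their
densities are the usual quotients of joint densities.

Fix $\delta_0\in\Delta$. For a statistic $V$, let $f^V_\gamma$ be its density
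under $P_\gamma$ and let $p^V_\gamma=f^V_\gamma/f^V_{\delta_0}$ be its
likelihood ratio, which we take to be positive and finite.\footnote{By mutual
absolute continuity, the values $0$ and $\infty$ can occur only on null sets.
These may be discarded, as the proof involves at most three parameter values at
a time.} With $p^{U^0}_\gamma=1$, the one-step likelihood ratio is
\begin{equation}\label{eq:step}
  p^{U_n}_\gamma(u_n\mid u^{n-1})
  ~=~\frac{p^{U^n}_\gamma(u^n)}{p^{U^{n-1}}_\gamma(u^{n-1})}.
\end{equation}

\paragraph{Simple Null}
Since \eqref{eq:step} is a density relative to $P_{\delta_0}$, every
measurable $h\ge0$ satisfies
\begin{equation}\label{eq:change}
  \ex_\gamma\bigl[h(U_n)\bigm| u^{n-1}\bigr]
  ~=~\ex_{\delta_0}\bigl[h(U_n)\,p^{U_n}_\gamma(U_n\mid u^{n-1})
     \bigm| u^{n-1}\bigr].
\end{equation}
Taking $h=1$ shows that one-step likelihood ratios have conditional mean one
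under $P_{\delta_0}$. Hence $(p^{U^n}_\gamma)_{n\ge0}$ is a martingale under
$P_{\delta_0}$, whichever side of $\delta_0$ the parameter $\gamma$ lies on.

\paragraph{One-Sided Null}
Now let the alternative be $\delta^+\ge\delta_0$ and let the null be
$\nulloneside=\{P_\delta:\delta\in\Delta,\ \delta\le\delta_0\}$. A \emph{test
supermartingale} for $\nulloneside$ is a nonnegative process that starts at $1$
and is a supermartingale under every member of $\nulloneside$. Rejecting when
such a process reaches $1/\alpha$ gives a sequential test of level $\alpha$
\citep{RGVS23}. By \eqref{eq:step}, the process $(p^{U^n}_{\delta^+})_{n\ge0}$
qualifies provided that
\begin{equation}\label{eq:goal}
  \ex_\delta\bigl[p^{U_n}_{\delta^+}(U_n\mid u^{n-1})\bigm| u^{n-1}\bigr]
  ~\le~1
  \qquad\text{for all $\delta\le\delta_0$, $n\ge1$ and $u^{n-1}$.}
\end{equation}
The relevant condition on the model is classical. Here and below,
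``increasing'' and ``decreasing'' allow ties.

\begin{definition}[Monotone Likelihood Ratios]
A real statistic $T$, with the same support $\cT$ under every $P_\gamma$, has
\emph{monotone likelihood ratios} (MLR) if $f^T_{\gamma'}/f^T_\gamma$ is
increasing on $\cT$ whenever $\gamma\le\gamma'$.
\end{definition}

\noindent
Setting one of the two parameters to $\delta_0$, and taking a reciprocal in the
second case, we get
\begin{equation}\label{eq:mono}
  p^T_{\delta^+}\text{ is increasing for }\delta^+\ge\delta_0,
  \qquad
  p^T_{\delta}\text{ is decreasing for }\delta\le\delta_0.
\end{equation}

\begin{example}[t-test]
Let $Y_1,Y_2,\ldots$ be independent $N(\gamma\sigma,\sigma^2)$ variables with
$\sigma>0$ unknown. The law of the rescaled data $U_i=Y_i/|Y_1|$ depends on
$\gamma$ alone. For $\delta_0=0$, \citet{PLHG24} proved that
$p^{U^n}_{\delta^+}$ has expectation at most one under the one-sided null at
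each fixed $n$, and \citet{WR24} asked whether it stays valid under optional
stopping. \citet{GK26} settled this by proving Theorem~\ref{thm:main} below.
\end{example}

\paragraph{The Known Route}
The one-step ratio \eqref{eq:step} need not be monotone in $u_n$, so
fixed-sample results about MLR families do not apply to the next observation.
The proof of \citet{GK26}, which is the simplest earlier one that we know,
deals with this in three stages. First, their Lemma~3 passes to the conditional
distributions of a sufficient statistic $T_n$ given the past, and shows that
these form an MLR family again. Second, their Proposition~2, which goes back to
\citet{GHK24}, bounds the expected likelihood ratio in any MLR family. It rests
on the theorem that such families are stochastically ordered
\citep[Lemma~3.4.2]{LR05}. Third, the conditional likelihood ratios of
$T_1,T_2,\ldots$ are multiplied into a supermartingale, which is then
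identified with the original process.

We prove \eqref{eq:goal} directly. By \eqref{eq:change}, its left side is the
$P_{\delta_0}$-expectation of a \emph{product of two likelihood ratios}, one
for the alternative and one for the truth. We bound this product pointwise by
an affine function of its factors, whose means we already know.

\section{The Solution}

A real statistic $T_n=t_n(U^n)$ is \emph{sufficient} if
$f^{U^n}_\gamma(u^n)=f^{T_n}_\gamma(t_n(u^n))\,q_n(u^n)$ for a function $q_n$
that does not depend on $\gamma$. This factor cancels in likelihood ratios, so
that
\begin{equation}\label{eq:suff}
  p^{U^n}_\gamma(u^n)~=~p^{T_n}_\gamma(t_n(u^n)).
\end{equation}

\begin{theorem}[{\citealp[Theorem~4]{GK26}}]\label{thm:main}
Suppose that, for every $n\ge1$, the statistic $T_n$ is sufficient for $U^n$
and has MLR. Then:
\begin{enumerate}
\item[(i)] For every $\delta^+\in\Delta$ with $\delta^+\ge\delta_0$, the
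process $(p^{U^n}_{\delta^+})_{n\ge0}$ is a test supermartingale for
$\nulloneside$.
\item[(ii)] For every $\gamma\in\Delta$ and every $n$, we have
$\prod_{i=1}^n p^{T_i}_\gamma(T_i\mid U^{i-1})=p^{U^n}_\gamma(U^n)$.
In particular, for $\gamma=\delta^+$ these products form a test supermartingale
for $\nulloneside$ too.
\end{enumerate}
\end{theorem}

\begin{example}[t-test, Continued]
Take $\delta_0=0$ and $T_n=\sum_{i=1}^nU_i/\|U^n\|$. A classical calculation,
recalled in Appendix~\ref{app:t}, gives
\begin{equation}\label{eq:t}
  p^{U^n}_\gamma(U^n)
  ~=~e^{-n\gamma^2/2}\int_0^\infty e^{\gamma zT_n}\,\chi_n(dz),
\end{equation}
where $\chi_n$ is the chi distribution with $n$ degrees of freedom. This is a
function of $T_n$ that increases if $\gamma\ge0$ and decreases if $\gamma\le0$.
So \eqref{eq:mono} and \eqref{eq:suff} hold, and they are all that the proof
uses. For general $\delta_0$ one can appeal, as \citet{GK26} do, to the MLR
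property of the noncentral t-distributions \citep{K54}.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $n$ and $u^{n-1}$. By \eqref{eq:step} and \eqref{eq:suff},
\begin{equation}\label{eq:g}
  p^{U_n}_\gamma(U_n\mid u^{n-1})~=~g_\gamma(T_n),
  \qquad\text{where}\qquad
  g_\gamma(t)~:=~\frac{p^{T_n}_\gamma(t)}{p^{U^{n-1}}_\gamma(u^{n-1})}.
\end{equation}

(i) Let $\delta\le\delta_0$. By \eqref{eq:mono}, $a:=g_{\delta^+}$ is
increasing and $b:=g_\delta$ is decreasing on the support of $T_n$. Therefore
the number
\[
  s~:=~\sup_{t'}\,\min\{a(t'),b(t')\}
\]
lies between $a(t)$ and $b(t)$ for every $t$. Indeed, it is at least their
minimum by definition, and it is at most their maximum because $a(t')\le a(t)$
for $t'\le t$ and $b(t')\le b(t)$ for $t'\ge t$. Thus $(a-s)(b-s)\le0$, that
is, $ab\le s(a+b)-s^2$. Both $a(T_n)$ and $b(T_n)$ have conditional mean one
under $P_{\delta_0}$, so \eqref{eq:change} gives
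\begin{equation}\label{eq:square}
  \ex_\delta\bigl[a(T_n)\bigm| u^{n-1}\bigr]
  =\ex_{\delta_0}\bigl[a(T_n)\,b(T_n)\bigm| u^{n-1}\bigr]
  \le 2s-s^2=1-(1-s)^2\le1.
\end{equation}
This is \eqref{eq:goal}.

(ii) For a Borel set $B$, \eqref{eq:change} and \eqref{eq:g} give
$P_\gamma(T_n\in B\mid u^{n-1})
=\ex_{\delta_0}[\mathbf 1_B(T_n)\,g_\gamma(T_n)\mid u^{n-1}]$.
By the definition of a density, this says that $g_\gamma$ is (a version of)
$p^{T_n}_\gamma(\cdot\mid u^{n-1})$. The factors in (ii) are therefore the
ratios \eqref{eq:step}, and their product telescopes.
\end{proof}

\section{Further Discussion}

\paragraph{Relation to Earlier Arguments}
The factorisation \eqref{eq:g} is equation~(7) of \citet{GK26}, and the two
proofs part ways after it. Ours replaces the auxiliary MLR family, the
stochastic ordering theorem and the fixed-sample proposition by one pointwise
inequality and linearity of expectation. The identity (ii), through which their
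proof must pass, plays no role in our proof of (i).

The inequality $\ex[ab]\le1$ obtained in \eqref{eq:square} is the mean-one case
of Chebyshev's inequality for oppositely ordered functions \citep{HLP52}. That
inequality is usually proved with an independent copy of the variable
\citep[see][]{J20}, or by splitting the domain where one function crosses its
own mean \citep[see][]{W16}. The latter sign-change idea also underlies the
stochastic ordering of MLR families, and \citet{K91} uses a sign condition of
that kind to compare expectations at stopping times. Our step is a variant in
which the two functions are compared with \emph{each other}, which works because
their means agree. The contribution of this note is the short derivation of
Theorem~\ref{thm:main}; the theorem and the inequality are not new.

\paragraph{Priors on the Alternative}
The extension to mixtures noted by \citet{GK26} follows at once. Let $W$ be a
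prior on $\Delta\cap[\delta_0,\infty)$ and put
$p^{U^n}_W=\int p^{U^n}_\gamma\,dW(\gamma)$. For $\delta\le\delta_0$, Tonelli's
theorem and part (i) give
\[
  \ex_\delta\bigl[p^{U^n}_W(U^n)\bigm| u^{n-1}\bigr]
  ~=~\int\ex_\delta\bigl[p^{U^n}_\gamma(U^n)\bigm| u^{n-1}\bigr]\,dW(\gamma)
  ~\le~p^{U^{n-1}}_W(u^{n-1}).
\]
The mixture also satisfies \eqref{eq:suff}, so the proof of part (ii) applies
to it unchanged.

\paragraph{Reach of the Argument}
The product $ab$ is symmetric in the truth and the alternative. Hence
\eqref{eq:square} also shows that $(p^{U^n}_\delta)_{n\ge0}$ is a
supermartingale under $P_{\delta^+}$, which covers tests in the opposite
direction. The observations $U_n$ need not be real, since only values of $T_n$
are ever compared. We do use that these values are totally ordered. For a
multivariate statistic with coordinatewise monotone likelihood ratios, a
separating number $s$ need not exist, and we leave open the multivariate
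extension proposed by \citet{GK26}.

\begin{thebibliography}{99}

\bibitem[Gr\"unwald et~al.(2024)]{GHK24}
P.~Gr\"unwald, R.~de~Heide, and W.~M. Koolen.
Safe testing.
\emph{Journal of the Royal Statistical Society, Series B}, 86(5):1091--1128,
2024.

\bibitem[Gr\"unwald and Koolen(2026)]{GK26}
P.~Gr\"unwald and W.~M. Koolen.
Supermartingales for one-sided tests: Sufficient monotone likelihood ratios are
sufficient.
\emph{Statistics and Probability Letters}, 229:110574, 2026.
We refer to the text and numbering of arXiv:2502.04208.

\bibitem[Hardy et~al.(1952)]{HLP52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem[Jakubowski(2020)]{J20}
A.~Jakubowski.
A complement to the Chebyshev integral inequality.
arXiv:2005.00788, 2020.

\bibitem[Khan(1991)]{K91}
R.~A. Khan.
On the monotonicity of a certain expectation.
\emph{The Annals of Statistics}, 19(3):1677--1680, 1991.

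\bibitem[Kruskal(1954)]{K54}
W.~Kruskal.
The monotonicity of the ratio of two noncentral t density functions.
\emph{The Annals of Mathematical Statistics}, 25(1):162--165, 1954.

\bibitem[Lehmann and Romano(2005)]{LR05}
E.~L. Lehmann and J.~P. Romano.
\emph{Testing Statistical Hypotheses}. Springer, third edition, 2005.

\bibitem[P\'erez-Ortiz et~al.(2024)]{PLHG24}
M.~F. P\'erez-Ortiz, T.~Lardy, R.~de~Heide, and P.~Gr\"unwald.
E-statistics, group invariance and anytime-valid testing.
\emph{The Annals of Statistics}, 52(4):1410--1432, 2024.

\bibitem[Ramdas et~al.(2023)]{RGVS23}
A.~Ramdas, P.~Gr\"unwald, V.~Vovk, and G.~Shafer.
Game-theoretic statistics and safe anytime-valid inference.
\emph{Statistical Science}, 38(4):576--601, 2023.

\bibitem[Wang and Ramdas(2024)]{WR24}
H.~Wang and A.~Ramdas.
Anytime-valid t-tests and confidence sequences for Gaussian means with unknown
variance.
arXiv:2310.03722, 2024.

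\bibitem[Witkowski(2016)]{W16}
A.~Witkowski.
Inequalities of Levin--Ste\v{c}kin, Clausing and Chebyshev revisited.
arXiv:1612.05373, 2016.

\end{thebibliography}

\appendix
\section{The t-Likelihood Ratio}\label{app:t}

We derive \eqref{eq:t}, which is needed only for the example. As the law of
$U^n$ does not depend on $\sigma$, take $\sigma=1$. The substitution $y^n=ru^n$,
with $r=|y_1|$ and $u_1\in\{-1,1\}$, has Jacobian $r^{n-1}$. Writing
$t=\sum_i u_i/\|u^n\|$ and $z=r\|u^n\|$, we obtain
\begin{align*}
  f^{U^n}_\gamma(u^n)
  &~=~(2\pi)^{-n/2}\int_0^\infty r^{n-1}
      \exp\Bigl(-\tfrac12\sum_{i=1}^n(ru_i-\gamma)^2\Bigr)\,dr\\
  &~=~(2\pi)^{-n/2}\,\|u^n\|^{-n}\,e^{-n\gamma^2/2}
      \int_0^\infty e^{\gamma zt}\,z^{n-1}e^{-z^2/2}\,dz.
\end{align*}
The density of $\chi_n$ is proportional to $z^{n-1}e^{-z^2/2}$, so dividing by
the same expression at $\gamma=0$ yields \eqref{eq:t}.

\end{document}
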